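# A short proof of the KL property of exponent 1/2 and of linear convergence of the PGM for zero-norm regularized quadratic optimization on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Pan and Bi proved that a zero-norm regularized quadratic form on the unit sphere is a KL function of exponent 1/2. They deduced that a proximal gradient method (PGM) converges globally and linearly to a critical point. We give a short, self-contained proof of both results. The KL property holds for every symmetric matrix $A$ and every regularization parameter, and the convergence holds whenever the proximal parameter exceeds $2\lambda_{\max}(A)$. Both follow from one global lower bound on subgradients, which comes from Temple's eigenvalue inequality. The proof needs no formula for the subdifferential, no description of the critical set and no abstract convergence theorem.

**Keywords:** KL property of exponent 1/2; zero-norm; sphere constraint; Temple's inequality; PGM

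## 1 Introduction

Let $A$ be a real symmetric $p\times p$ matrix, let $\nu>0$, and let $\mathcal S$ be the unit sphere of $\mathbb R^p$. We consider the problem

$$\min_{x\in\mathbb R^p}\Big\{\Phi_\nu(x):=x^{\mathbb T}Ax+\nu\|x\|_0+\delta_{\mathcal S}(x)\Big\},\tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x$, and $\delta_{\mathcal S}$ equals $0$ on $\mathcal S$ and $+\infty$ elsewhere. When $-A$ is a covariance matrix, (1) is a standard model for sparse principal component analysis [6].

Wu, Pan and Bi [12, Proposition 3.2] showed that $\Phi_\nu$ has the Kurdyka-Łojasiewicz (KL) property of exponent 1/2. Their proof computes $\partial\Phi_\nu$ and its zeros, treats diagonal forms on the sphere by a case analysis, and transfers the estimate to $\Phi_\nu$ on a neighborhood where the support is fixed. To obtain the linear convergence of the PGM [12, Theorem 4.1], they then study the cluster points of the iterates and appeal to the arguments of [2, 4]. The revised paper [13] extends the KL result with the same overall plan.

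Other approaches are known. For a quadratic form without the zero-norm, the exponent 1/2 follows from the work of Liu, So and Wu [8] on the Stiefel manifold, and Balashov, Polyak and Tremba [3] gave explicit constants at the smallest eigenvalue. The zero-norm can then be added through the rule of Yu, Li and Pong [14, Corollary 3.2] for finite minima, although this leaves the work inside the two cited results.

The work closest to ours is that of Chen, Pan and Qi [5, Section 1.1 and Proposition 3.4]. They obtain the exponent 1/2 on the sphere for functions that are homogeneous quadratic on each of finitely many closed polyhedral cones. Their spectral estimate, like ours, restricts only the function value, so we claim no priority for that feature. Their functions are continuous on their domains, which $\Phi_\nu$ is not when $p\ge2$, and their analysis goes through a cell decomposition and a projection formula for limiting subgradients.

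The contribution of this paper is a shorter proof. We exhibit a finite set $\Lambda\subset\mathbb R$ such that, whenever the interval $(\alpha,\beta)$ misses $\Lambda$,

$$\|v\|^2\ \ge\ 4\big(\Phi_\nu(x)-\alpha\big)\big(\beta-\Phi_\nu(x)\big)\qquad\text{for all }x\in\mathcal S,\ v\in\partial\Phi_\nu(x).\tag{2}$$

The algebra behind (2) is the classical inequality of Temple [11] and Kato [7], whose one-line derivation we take from [15, Section 2]. Since (2) involves $x$ only through $\Phi_\nu(x)$, it passes directly from regular to limiting subgradients, and it gives the KL property without any localization. It also applies to the iterates of the PGM before they are known to converge, so their cluster points need not be studied. Apart from the definitions in Section 2, we use only elementary linear algebra and analysis.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The support of $x$ is $\mathrm{supp}(x):=\{i\mid x_i\ne0\}$. For an index set $J$, $x_J$ and $A_{JJ}$ are the corresponding subvector and principal submatrix. For a positive definite matrix $M$, we put $\|d\|_M^2:=\langle d,Md\rangle$. The function $\Phi_\nu$ is lower semicontinuous and bounded below, and its domain is $\mathcal S$.

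### 2.1 Generalized subdifferential

**Definition 2.1** ([10, Definition 8.3]). Let $f:\mathbb R^p\to(-\infty,+\infty]$ be finite at $x$. A vector $v$ is a *regular subgradient* of $f$ at $x$, written $v\in\widehat\partial f(x)$, if

$$f(y)\ge f(x)+\langle v,y-x\rangle+o(\|y-x\|)\quad\text{as }y\to x.$$

It is a *limiting subgradient*, written $v\in\partial f(x)$, if there are $x^k\to x$ and $v^k\to v$ with $f(x^k)\to f(x)$ and $v^k\in\widehat\partial f(x^k)$. The point $x$ is *critical* if $0\in\partial f(x)$.

Constant sequences show that $\widehat\partial f(x)\subseteq\partial f(x)$.

### 2.2 Kurdyka-Łojasiewicz property

**Definition 2.2** ([12, Definition 2.2]). A proper function $f$ is a *KL function of exponent* 1/2 if, for each $\overline x$ with $\partial f(\overline x)\ne\emptyset$, there are $c,\eta>0$ and a neighborhood $\mathcal U$ of $\overline x$ such that

$$\mathrm{dist}(0,\partial f(x))\ge c\sqrt{f(x)-f(\overline x)}$$

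for all $x\in\mathcal U$ with $f(\overline x)<f(x)<f(\overline x)+\eta$.

This is the KL inequality with the desingularizing function $\varphi(s)=2\sqrt s/c$. As usual, $\mathrm{dist}(0,\emptyset)=+\infty$.

## 3 KL property of exponent 1/2 of $\Phi_\nu$

For each nonempty $J\subseteq\{1,\dots,p\}$, define

$$H_J:=A_{JJ}+\nu|J|\,I,$$

and let $\Lambda$ be the finite set of all eigenvalues of all these matrices. The shift absorbs the zero-norm:

$$\Phi_\nu(y)=y_J^{\mathbb T}H_Jy_J\qquad\text{if }y\in\mathcal S\text{ and }\mathrm{supp}(y)=J.\tag{3}$$

**Proposition 3.1.** *If $\alpha<\beta$ are real numbers with $(\alpha,\beta)\cap\Lambda=\emptyset$, then (2) holds.*

**Proof:** Both sides of (2) are continuous functions of the pair $(v,\Phi_\nu(x))$. By Definition 2.1, it therefore suffices to treat $v\in\widehat\partial\Phi_\nu(x)$. Put

$$J:=\mathrm{supp}(x),\quad H:=H_J,\quad z:=x_J,\quad \rho:=\Phi_\nu(x)=z^{\mathbb T}Hz,\quad r:=Hz-\rho z.$$

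Then $\|z\|=1$ and $\langle r,z\rangle=0$. No eigenvalue of $H$ lies in $(\alpha,\beta)$, so $(H-\alpha I)(H-\beta I)$ is positive semidefinite. This gives Temple's inequality:

$$0\le\langle Hz-\alpha z,\,Hz-\beta z\rangle=\big\langle r+(\rho-\alpha)z,\ r+(\rho-\beta)z\big\rangle=\|r\|^2-(\rho-\alpha)(\beta-\rho).$$

It remains to show that $\|v\|\ge2\|r\|$, and we may assume $r\ne0$. Let $x(t)\in\mathcal S$ be the vector that vanishes outside $J$ and satisfies

$$x(t)_J=z\cos t-\frac{r}{\|r\|}\sin t.$$

For small $t>0$ we have $\mathrm{supp}(x(t))=J$ and $\|x(t)-x\|\le t$. By (3) and $\langle Hz,r\rangle=\|r\|^2$,

$$\Phi_\nu(x(t))=\rho-2t\|r\|+O(t^2).$$

On the other hand, $v\in\widehat\partial\Phi_\nu(x)$ gives $\Phi_\nu(x(t))\ge\rho-t\|v\|+o(t)$. Letting $t\downarrow0$ yields $\|v\|\ge2\|r\|$. □

**Theorem 3.1.** *Let $a\in\mathbb R$, and choose $\eta>0$ with $(a,a+2\eta)\cap\Lambda=\emptyset$. Then*

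$$\mathrm{dist}(0,\partial\Phi_\nu(x))^2\ge4\eta\big(\Phi_\nu(x)-a\big)\qquad\text{whenever }a\le\Phi_\nu(x)\le a+\eta.\tag{4}$$

*In particular, $\Phi_\nu$ is a KL function of exponent 1/2.*

**Proof:** Such an $\eta$ exists because $\Lambda$ is finite. Apply Proposition 3.1 with $\alpha=a$ and $\beta=a+2\eta$, and note that $\beta-\Phi_\nu(x)\ge\eta$. This proves (4). Taking $a=\Phi_\nu(\overline x)$, we obtain Definition 2.2 at any $\overline x\in\mathcal S$ with $c=2\sqrt\eta$ and $\mathcal U=\mathbb R^p$. □

**Remark 3.1.** Neither the constant 4 in (2) nor the exponent 1/2 can be improved in general. Take $p=2$, $\nu=1$ and $x^{\mathbb T}Ax=2x_1x_2$, so that $\Lambda=\{1,3\}$. If $x\in\mathcal S$ has full support, then $v=2Ax-2(x^{\mathbb T}Ax)x$ is a regular subgradient at $x$, and

$$\|v\|^2=4\big(1-(x^{\mathbb T}Ax)^2\big)=4\big(\Phi_\nu(x)-1\big)\big(3-\Phi_\nu(x)\big).$$

Thus equality holds in (2). Letting $x\to(1,-1)/\sqrt2$, where $\Phi_\nu=1$, rules out any smaller exponent.

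## 4 Globally and linearly convergent PGM

**Algorithm 1** (PGM for problem (1)). Fix $\tau>2\lambda_{\max}(A)$ and $x^0\in\mathcal S$. For $k=0,1,\dots$, choose any

$$x^{k+1}\in\mathop{\arg\min}_{x\in\mathcal S}\Big\{2\langle Ax^k,x-x^k\rangle+\frac\tau2\|x-x^k\|^2+\nu\|x\|_0\Big\}.\tag{5}$$

A minimizer exists by compactness and lower semicontinuity. One can be computed by sorting [12, Proposition 4.1], but we do not use this fact.

**Remark 4.1.** The choice in [12] is $\tau=2\gamma\|A\|$ with $\gamma>1$, which satisfies our condition for every $A\neq0$. The case $A=0$ is tacitly excluded there, and it has to be. In that case $\tau=0$, every signed coordinate vector solves (5), and the iterates may alternate between two of them.

The matrix $M:=\tau I-2A$ is positive definite. Let $\mu>0$ and $L$ be its smallest and largest eigenvalues, and write

$$d^k:=x^{k+1}-x^k,\qquad u^k:=-Md^k.$$

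**Lemma 4.1.** *For every $k$ and every $x\in\mathbb R^p$,*

$$\Phi_\nu(x)\ge\Phi_\nu(x^{k+1})+\langle u^k,x-x^{k+1}\rangle-\tfrac12\|x-x^{k+1}\|_M^2.\tag{6}$$

*Consequently, $u^k\in\widehat\partial\Phi_\nu(x^{k+1})$ and*

$$\|d^k\|_M^2\le2\big(\Phi_\nu(x^k)-\Phi_\nu(x^{k+1})\big).\tag{7}$$

**Proof:** On $\mathcal S$, the objective in (5) equals $\Phi_\nu(x)+\frac12\|x-x^k\|_M^2-(x^k)^{\mathbb T}Ax^k$. Hence, for all $x\in\mathbb R^p$,

$$\Phi_\nu(x)+\tfrac12\|x-x^k\|_M^2\ge\Phi_\nu(x^{k+1})+\tfrac12\|d^k\|_M^2.$$

Substituting $x-x^k=(x-x^{k+1})+d^k$ and expanding the square gives (6). The inclusion follows from (6) and Definition 2.1, and (7) is (6) at $x=x^k$. □

We now combine descent with a gradient inequality, an argument that goes back to Polyak [9] (see [1] for proximal methods). The last step of the proof is the usual verification of criticality, as in [4].

**Theorem 4.1.** *Let $\tau>2\lambda_{\max}(A)$, and let $\{x^k\}$ be any sequence generated by Algorithm 1. Then:*

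*(i) $\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty$;*

*(ii) $\{x^k\}$ converges to a critical point $x^*$ of $\Phi_\nu$;*

*(iii) there are $c_1>0$ and $\varrho\in(0,1)$ such that $\|x^k-x^*\|\le c_1\varrho^k$ for all $k$.*

**Proof:** By (7), the values $\Phi_\nu(x^k)$ are nonincreasing, so they converge to some $a\in\mathbb R$. Put $e_k:=\Phi_\nu(x^k)-a\ge0$, and choose $\eta$ for this $a$ as in Theorem 3.1. For all large $k$ we have $e_{k+1}\le\eta$, so (4) and Lemma 4.1 give

$$4\eta\,e_{k+1}\le\|u^k\|^2\le L\|d^k\|_M^2\le2L(e_k-e_{k+1}).$$

That is, $e_{k+1}\le\varrho^2e_k$ for all large $k$, where

$$\varrho:=\sqrt{L/(L+2\eta)}\in(0,1).$$

By (7), $\mu\|d^k\|^2\le2e_k$. Hence there is $C>0$ with $\|d^k\|\le C\varrho^k$ for all $k$. Summing the geometric series proves (i), and shows that $\{x^k\}$ has a limit $x^*\in\mathcal S$ with $\|x^k-x^*\|\le C\varrho^k/(1-\varrho)$. This is (iii).

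It remains to show that $x^*$ is critical. Since $u^k\to0$, setting $x=x^*$ in (6) and letting $k\to\infty$ gives $\Phi_\nu(x^*)\ge a$. Lower semicontinuity gives $\Phi_\nu(x^*)\le a$. Thus $x^{k+1}\to x^*$, $\Phi_\nu(x^{k+1})\to\Phi_\nu(x^*)$ and $\widehat\partial\Phi_\nu(x^{k+1})\ni u^k\to0$. By Definition 2.1, $0\in\partial\Phi_\nu(x^*)$. □

**Remark 4.2.** The ratio $\varrho$ can be chosen independently of $x^0$. The limit value $a=\Phi_\nu(x^*)$ belongs to $\Lambda$, since otherwise (2) would fail at $x^*$ for $v=0$ and a small interval $(\alpha,\beta)$ around $a$. So if distinct elements of $\Lambda$ are at least $\Delta>0$ apart, we may take $\eta=\Delta/2$ and $\varrho=\sqrt{L/(L+\Delta)}$. The constant $c_1$ may still depend on the sequence.

## 5 Conclusions

The KL property of exponent 1/2 of $\Phi_\nu$ follows from Temple's inequality and one derivative along a great circle. For $\tau>2\lambda_{\max}(A)$, the same bound makes the objective gaps of the PGM eventually decrease geometrically, which gives finite length and linear convergence to a critical point. This recovers [12, Proposition 3.2 and Theorem 4.1] in full, with explicit KL constants and a convergence ratio that does not depend on the starting point.
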